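\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{cite}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sG}{\mathsf{\Gamma}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Path Following for a Unicycle Robot on Closed Surfaces:\\
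Global Designs and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers a kinematic unicycle that must follow a smooth closed
embedded path on a smooth closed oriented surface, with no prescribed bound
on steering. The controllers of Akhtar and Al Lawati solve this problem
locally. At fixed speed, we construct a smooth static feedback under which
every trajectory converges exponentially to one of finitely many hyperbolic
periodic orbits, and only lifts of the path are attracting. The initial states
that miss the target lie on finitely many curves and surfaces, and this
structure survives $C^1$-small perturbations. We also find the least possible
dimension of this exceptional set. For a connected path, we show that smooth
static feedback at fixed speed can combine exponential stability of one
direction of travel with convergence of the position from every initial state
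if and only if the surface is a topological sphere. If the vehicle may stop
and reverse, this combination is achievable in every genus.
\end{abstract}

\section{Introduction}

Path following asks a vehicle to approach a curve and move along it, with no
schedule attached to the curve. For unicycles in the plane, both local and
global designs are available; see~\cite{ElhMag08,Nel07,SepPalLeo07}. On the
round sphere, symmetry has been used to stabilize circular
motions~\cite{Pal09} and to track trajectories~\cite{ColRud12}.

General surfaces were treated by Akhtar and Al Lawati~\cite{AkhLaw26}, whose
work is the closest to ours. They lift the path to the unit tangent bundle and
make the lift invariant and locally exponentially stable, both at fixed
speed~\cite[Thm.~4]{AkhLaw26} and with a dynamically extended
speed~\cite[Thm.~8]{AkhLaw26}. The first controller is undefined when the
vehicle crosses the path at a right angle, and the second when the speed
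vanishes. The later design on $\mathsf{SO}(3)$ in~\cite{Akh26} is also local.

Global questions on manifolds have mostly been studied for guiding vector
fields, where the velocity can be assigned freely~\cite{Yao23,Bar26,Bak26}.
Global asymptotic stability is obstructed by topology~\cite{BhaBer00,Yao23},
so the issue is how small and how simple the set of failing initial states can
be. For a point target and a fully actuated robot, navigation
functions~\cite{KodRim90} confine this set to the stable manifolds of finitely
many hyperbolic equilibria. This is much more than almost global convergence:
a set of measure zero can have full dimension, carry chaotic motion, and
acquire interior under arbitrarily small perturbations.

This paper obtains the corresponding structure for a unicycle that cannot stop
or slip, and decides when the failing states can be removed altogether. We
assume that the surface is closed and oriented, that the data are $C^\infty$,
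and that the turning rate has no prescribed bound. Noncompact paths and $C^2$
data, which~\cite{AkhLaw26} allows, are not covered.

Several ingredients come from earlier work. Away from the path we use
Jurdjevic--Quinn damping~\cite{JurQui78} of a function of the center of the
turning circle, a device found in~\cite{SepPalLeo07,ElhMag08,Pal09}. Near the
path we regulate a heading error, as in vector-field guidance~\cite{Nel07}.
The impossibility proof uses the cross-section method of Schwartzman and
Fried~\cite{Sch57,Fri82}. Flows with simple dynamics tangent to contact
structures are studied in~\cite{EtnGhr99,Pia19}; in our problem the attractor
is prescribed and the forward speed is fixed. Our design rests on two
observations. The metric of the surface can be replaced by any other, and the
repelling heading can be placed next to the attracting one, which lets the
inner and outer laws match exactly.

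Under the assumptions above, we prove the following.
\begin{enumerate}
\item At fixed speed, a smooth static feedback makes every trajectory converge
to one of finitely many hyperbolic periodic orbits, of which only the chosen
lifts of the path attract; see Theorem~\ref{thm:fixed}.
\item The exceptional sets of our fixed-speed designs attain the least
possible dimension. For a one-way connected path that is nonseparating or
bounds a disc, the number of unwanted orbits is also minimal; see
Propositions~\ref{prop:disc} and~\ref{prop:lower}.
\item For a connected path and fixed speed, smooth static feedback can make
one lift exponentially stable and every position converge to the path exactly
when the genus is zero; see Theorem~\ref{thm:sphere}.
\item If the speed may vanish and change sign, smooth static feedback achieves
this in every genus, with a prescribed speed profile along the path.
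Exceptional trajectories come to rest on the path; see
Theorem~\ref{thm:variable}.
\end{enumerate}

\noindent\textbf{Notation:}
Smooth means $C^\infty$, and $\mathbb S^1=\R/2\pi\Z$. A vector field $f$ has
flow $\Phi_t$, and $fL:=\dd L[f]$. The Euler characteristic is $\chi$, and
$\dim$ denotes Hausdorff dimension. In statements of exponential convergence,
the multiplicative constant may depend on the initial state.

\section{Mathematical Preliminaries}

A periodic orbit of a flow on a three-manifold is \emph{hyperbolic} if its
linearized return map has no eigenvalue of modulus one. It is then a
\emph{sink}, \emph{saddle}, or \emph{source} when zero, one, or two
eigenvalues lie outside the unit circle. A periodic orbit is locally
exponentially stable exactly when it is a sink.

\begin{definition}
A $C^1$ vector field on a closed three-manifold is \emph{elementary} if it has
hyperbolic periodic orbits $\gamma_1,\dots,\gamma_N$ such that every other
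trajectory converges to some $\gamma_i$ in forward time and to some
$\gamma_j$, $j>i$, in backward time.
\end{definition}

This property, and the type of each orbit, are preserved by diffeomorphisms
and by multiplying the field by a positive smooth function. We use four
standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F1} The points that converge to a hyperbolic periodic orbit do so
exponentially. They form an open set for a sink, an injectively immersed
surface for a saddle, and the orbit itself for a source~\cite{PalMel82}.
\item\label{F2} A field $C^1$-close to an elementary field is elementary, with
nearby periodic orbits of the same types. Indeed, the $\gamma_i$ form a Morse
decomposition, such decompositions persist~\cite{Con78}, and a hyperbolic
orbit persists as the largest invariant set in a fixed neighborhood.
\item\label{F3} If an elementary field has $n_0$ sinks, $n_1$ saddles and
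$n_2$ sources, and $p(t)$ is the mod~$2$ Poincar\'e polynomial of the
manifold, then $n_0+n_1t+n_2t^2-p(t)/(1+t)$ has nonnegative
coefficients~\cite{ConZeh84}.
\item\label{F4} If $Y$ is a nowhere zero vector field on a compact oriented
surface $\cF$, then $\chi(\cF)$ is the total number of turns made by the
positive tangent of $\partial\cF$ relative to $Y$ (Poincar\'e--Hopf).
\end{enumerate}

\section{Modeling}

Let $\sM$ be a smooth, connected, oriented Riemannian surface of genus $g$,
compact and without boundary. The state is $q=(x,\tau)$ in the unit tangent
bundle $\sQ$, with projection $\pr(q)=x$. Write $\sigma$ for the
counterclockwise quarter turn of $\tau$. The unicycle obeys $\dot x=v\tau$ and
$\nabla_t\tau=\omega\sigma$, which for a surface in $\R^3$ is the model
of~\cite{AkhLaw26}. Equivalently,
\begin{equation}\label{eq:model}
\dot q=vX(q)+\omega V(q),
\end{equation}
where $X$ generates the geodesic flow and $V$ rotates the heading. The plane
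field $\cD:=\operatorname{span}\{X,V\}$ is a contact structure, because
$[V,X]$ projects to $\sigma$.

A fixed speed $\bar v\ne0$ reduces to $\bar v=1$ by scaling time and, if
$\bar v<0$, replacing $\tau$ with $-\tau$. A smooth feedback $\omega=u(q)$
then gives $f=X+uV$. We call these \emph{unit-speed fields}. They are exactly
the smooth fields with $\dd\pr[f(x,\tau)]=\tau$, a condition that does not
involve the orientation of $\sM$. The metric can be changed as well.

\begin{lemma}\label{lem:metric}
Let $\sQ'$ be the unit tangent bundle of a second metric on $\sM$, with norm
$\|\cdot\|'$, and let $I(x,\tau):=(x,\tau/\|\tau\|')$. If $f'$ is a unit-speed
field on $\sQ'$, then $f:=\|\tau\|'\,I^*f'$ is a unit-speed field on $\sQ$.
\end{lemma}

\begin{proof}
The map $I:\sQ\to\sQ'$ is a diffeomorphism that preserves base points. Hence
$\dd\pr[I^*f']=\tau/\|\tau\|'$.
\end{proof}

The fields $f$ and $f'$ trace the same oriented curves on $\sM$, and one is
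elementary if the other is. We may therefore design in any convenient metric.

\section{Problem Formulation}

The path $\sC\subset\sM$ is a nonempty finite union of disjoint smooth simple
closed curves. It need not be a level set. Its lift
\[
\sG:=\{(x,\tau)\in\sQ:x\in\sC,\ \tau\in\sT_x\sC\}
\]
consists of two circles, called \emph{branches}, over each component of $\sC$.
When $\sC$ is connected we denote them by $\sG_\pm$. The target $\sG_*$ is a
union of $m$ branches, at least one over each component. The choice
$\sG_*=\sG$ is that of~\cite{AkhLaw26}, while selecting one branch fixes the
direction of travel. Let $r$ be the number of components of $\sM\setminus\sC$.

The \emph{exceptional set} $\cK$ of a closed loop consists of the states whose
trajectories do not converge to $\sG_*$. It is invariant, and it is compact if
$\sG_*$ is asymptotically stable.

\begin{problem}[Fixed speed]\label{prob:fixed}
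Find a unit-speed field on all of $\sQ$ such that
\begin{enumerate}[label=\textbf{P1.\arabic*},leftmargin=*]
\item $\sG_*$ is invariant and locally exponentially stable;
\item the field is elementary and has no sink outside $\sG_*$.
\end{enumerate}
\end{problem}

For the second problem, let $v_d:\sG_*\to(0,\infty)$ be a smooth speed
profile, extended to a positive smooth function on $\sQ$.

\begin{problem}[Variable speed]\label{prob:variable}
Find a smooth feedback $(v,\omega):\sQ\to\R^2$ such that
\begin{enumerate}[label=\textbf{P2.\arabic*},leftmargin=*]
\item\label{P21} $\sG_*$ is invariant and locally exponentially stable, and
$v=v_d$ on $\sG_*$;
\item\label{P22} $\dim\cK\le2$, and all trajectories outside $\cK$ converge to
$\sG_*$ exponentially;
\item\label{P23} $\dist(x(t),\sC)\to0$ for every initial state.
\end{enumerate}
\end{problem}

This includes the longitudinal law $\dot h_2=\upsilon_d(h_2)$
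of~\cite{AkhLaw26}, for a circle-valued coordinate $h_2$ along the path and a
smooth nowhere zero $\upsilon_d$. Select the branches on which
$v_d:=\upsilon_d(h_2)/\dd h_2[\tau]$ is positive. The error
$\dot h_2-\upsilon_d(h_2)$ is then a smooth function near $\sG_*$ that
vanishes on $\sG_*$, so it decays exponentially outside $\cK$.

\section{Feedback Control Scheme 1}

We first build an outer law, under which the vehicle turns in circles whose
centers descend a potential. We then build an inner law near the path, and
join the two.

In the next two lemmas the metric has injectivity radius greater than one,
which can be arranged by scaling. Define the \emph{center map}
\[
c:\sQ\to\sM,\qquad c(x,\tau):=\exp_x(\sigma),
\]
and put $\eta(q):=\dd c[V(q)]\in\sT_{c(q)}\sM$.

\begin{lemma}\label{lem:center}
The map $c$ is a circle bundle. Its fiber over $p$ is the lift of the
counterclockwise geodesic circle of radius one about $p$, and the fibers are
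the orbits of a unit-speed field $f_0=X+u_0V$. The vectors $\eta(q)$,
$q\in c^{-1}(p)$, span $\sT_p\sM$.
\end{lemma}

\begin{proof}
The map $c$ is the quarter turn, followed by the time-one geodesic flow,
followed by $\pr$. Hence it is a circle bundle. By the Gauss lemma,
$c(x,\tau)=p$ exactly when $x$ lies on the unit circle about $p$ and $\sigma$
is the inward normal there. This identifies the fibers. The smooth line field
$\ker\dd c$ thus projects isomorphically onto $\R\tau$, and $f_0$ is its
section that projects to $\tau$.

Finally, $\eta=\dd(\exp_x)_\sigma[-\tau]$ is nonzero, and it is orthogonal to
the direction in which the geodesic arrives at $p$. Every arrival direction
occurs along the fiber.
\end{proof}

Let $\varphi$ be a Morse function on an open set $\mathcal O\subset\sM$, let
$L:=\varphi\circ c$, and let $\lambda$ be a positive smooth function on
$c^{-1}(\mathcal O)$. The outer law is
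\begin{equation}\label{eq:outer}
u=u_0-\lambda\,VL .
\end{equation}
Since $f_0L=0$, the closed loop $f=X+uV$ satisfies
\begin{equation}\label{eq:decrease}
fL=-\lambda\,(VL)^2\le0 .
\end{equation}
We call $c^{-1}(p)$ a \emph{critical fiber} if $\dd\varphi(p)=0$.

\begin{lemma}\label{lem:outer}
Under~\eqref{eq:outer} the following hold.
\begin{enumerate}[label=(\roman*)]
\item The complete trajectories on which $L$ is constant are the critical
fibers. A forward or backward half-trajectory that stays in a compact subset
of $c^{-1}(\mathcal O)$ converges to a critical fiber.
\item The fiber over a minimum, saddle, or maximum of $\varphi$ is a sink,
saddle, or source, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $VL=\dd\varphi[\eta]$, so critical fibers are orbits. If $L$ is
constant on a trajectory, then $VL=0$ and $f=f_0$ along it. The trajectory is
therefore a fiber $c^{-1}(p)$, and $\dd\varphi(p)=0$ by
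Lemma~\ref{lem:center}. The limit set of a half-trajectory as in (i) is
connected and invariant, and $L$ is constant on it by~\eqref{eq:decrease}.
Critical points are isolated, so (i) follows.

For (ii), let $B$ be the Hessian of $\varphi$ at a critical point $p$. The
center obeys $\dot c=-\lambda\,\dd\varphi[\eta]\,\eta$. Hence the linearized
return map of $c^{-1}(p)$ is the period map $P$ of
\[
\dot\zeta=-\lambda(t)\,B(\zeta,\eta(t))\,\eta(t),\qquad\zeta\in\sT_p\sM .
\]
Along solutions, $\frac{d}{dt}B(\zeta,\zeta)=-2\lambda B(\zeta,\eta)^2$. If
this vanishes over a whole period, then $\zeta$ is constant and
$B$-orthogonal to a spanning set, so $\zeta=0$. Thus
\[
B(P\zeta,P\zeta)<B(\zeta,\zeta)\qquad\text{for }\zeta\ne0 .
\]
The same inequality holds for the Hermitian extension of $B$, which excludes
eigenvalues of modulus one. Iterating it shows that $B$ is positive definite
on the stable subspace of $P$ and negative definite on the unstable one. The
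unstable dimension therefore equals the index of $B$.
\end{proof}

We now fix the design metric. Choose a metric that is a product on disjoint
collars of the components of $\sC$, and multiply it by a large constant. Then
the injectivity radius exceeds one, and each component is the circle $\{y=0\}$
in its own flat collar $(\R/\ell\Z)\times[-7,7]$, with positively oriented
coordinates $(s,y)$. Let $\theta$ be the angle from $\partial_s$ to $\tau$.
Replacing $(s,y)$ by $(-s,-y)$ if needed, we assume that the branch
$\{y=0,\theta=0\}$ belongs to $\sG_*$. For $|y|<5$,
\begin{equation}\label{eq:flat}
\begin{gathered}
\dot s=\cos\theta,\qquad\dot y=\sin\theta,\qquad\dot\theta=u,\\
c=(s-\sin\theta,\ y+\cos\theta),\qquad u_0=1 .
\end{gathered}
\end{equation}
Let $j\in\{1,2\}$ be the number of target branches in the collar. The next
lemma supplies the inner law.

\begin{lemma}\label{lem:inner}
There is a smooth $w:\R\times\mathbb S^1\to\R$ with the following properties.
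\begin{enumerate}[label=(\roman*)]
\item For $\pm y\ge2$, $w=1\pm\lambda_\pm(\theta)\sin\theta$, where
$\lambda_\pm$ are smooth and positive.
\item The system $\dot y=\sin\theta$, $\dot\theta=w$ has exactly $2j$
equilibria. They are hyperbolic and lie in $\{|y|<2,\ \sin\theta=0\}$. The
points $(0,k\pi)$, $0\le k<j$, are sinks, and the others are saddles.
\item Every bounded half-trajectory converges to an equilibrium. A nonconstant
trajectory that is bounded in both time directions runs from a saddle to a
sink.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth $\Theta:\R\to\R$ with $\Theta(0)=0$, $\Theta'<0$ on $(-2,2)$,
and $\Theta=\mp\frac12$ for $\pm y\ge2$. Set
\begin{align*}
\psi&:=\theta-\Theta(y)\cos\theta,\\
A(\psi)&:=\sin\!\big(\tfrac j2\psi\big)\,
\sin\!\big(\tfrac j2(\psi-\tfrac14)\big).
\end{align*}
Since $\partial_\theta\psi=1+\Theta\sin\theta>0$, the pair $(y,\psi)$ is a
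global coordinate system on the cylinder. The function $A$ is $2\pi$-periodic.
Its zeros are simple and equal $k\pi+b$, with $0\le k<j$ and
$b\in\{0,\frac14\}$. It is negative exactly on the arcs
$(k\pi,k\pi+\frac14)$. For a positive smooth function $\mu(y,\theta)$, define
\begin{equation}\label{eq:inner}
w:=\frac{\mu A(\psi)+\Theta'(y)\sin\theta\cos\theta}
{1+\Theta(y)\sin\theta}.
\end{equation}
Then $\dot\psi=\mu A(\psi)$.

\emph{(i)} For $\pm y\ge2$ we have $w=\mu\,a_\pm(\theta)$, where
\[
a_\pm(\theta):=\frac{A(\theta\pm\frac12\cos\theta)}{1\mp\frac12\sin\theta}.
\]
If $\pm\theta\in[0,\pi]$, the argument of $A$ lies in
$\pm[\frac12,\pi-\frac12]$, so $a_\pm>0$. Hence the open sets $\{a_\pm>0\}$
and $\{\pm\sin\theta<0\}$ cover $\mathbb S^1$. We seek positive solutions of
\begin{equation}\label{eq:match}
\mu_\pm a_\pm=1\pm\lambda_\pm\sin\theta .
\end{equation}
On the first set, take $\lambda_\pm=\frac12$ and solve for $\mu_\pm$. On the
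second, take a constant $0<\mu_\pm<1/\max|a_\pm|$ and solve for $\lambda_\pm$.
As~\eqref{eq:match} is affine in the unknowns, a partition of unity gives
positive smooth solutions on $\mathbb S^1$. Choose $\mu$ equal to
$\mu_\pm(\theta)$ for $\pm y\ge2$.

\emph{(ii)} Every equilibrium lies on one of the invariant lines
$\psi=k\pi+b$. On such a line $|\theta-k\pi|\le\frac34$. The value of $\psi$
at $\theta=k\pi$ is $k\pi-(-1)^k\Theta$, and $\psi$ increases with $\theta$.
So on the line $\theta-k\pi$ has the sign of $b+(-1)^k\Theta$, and
\begin{equation}\label{eq:sign}
\operatorname{sign}\dot y=\operatorname{sign}\big(\Theta(y)+(-1)^kb\big)
=\operatorname{sign}(y_*-y)
\end{equation}
for a unique $y_*\in(-2,2)$, with $y_*=0$ if $b=0$. Each line thus carries one
equilibrium. In the coordinates $(y,\psi)$,
\[
\partial_y\sin\theta=\frac{\Theta'\cos^2\theta}{1+\Theta\sin\theta},
\]
so the Jacobian at the equilibrium is triangular with diagonal entries
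$\Theta'(y_*)<0$ and $\mu A'(k\pi+b)$. The latter is negative for $b=0$ and
positive for $b=\frac14$.

\emph{(iii)} On a bounded half-trajectory $\mu$ is bounded below by a positive
constant, so $\psi$ converges monotonically to a zero of $A$. The limit set is
a compact invariant subset of the corresponding line. By~\eqref{eq:sign} it is
the equilibrium. A nonconstant trajectory cannot issue from a sink. If it
converges forward to a saddle, then $\psi$ is constant, because $A'>0$ at that
zero; by~\eqref{eq:sign} it is then unbounded in backward time.
\end{proof}

It remains to choose the potential. Put $\varphi:=|y|$ on the collars
$\{|y|\le6\}$. Each of the $r$ components $\mathsf P$ of
$\sM\setminus\{|y|<6\}$ is a compact connected surface with nonempty boundary.
Extend $\varphi$ smoothly over $\mathsf P$ as a Morse function that exceeds
$6$ in the interior, with no interior local minimum and exactly one local
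maximum. This is possible because surplus extrema cancel against
saddles~\cite[Thm.~8.1]{Mil65}. There are $1-\chi(\mathsf P)$ saddles in
$\mathsf P$, and so $r-\chi(\sM)=r+2g-2$ in total.

The function $L=\varphi\circ c$ is continuous on $\sQ$ and smooth on
$\mathcal U:=\sQ\setminus\{|y|\le2\}$. Let $\lambda$ be a positive smooth
function on $\mathcal U$ that equals $\lambda_\pm(\theta)$ where
$2<\pm y\le5$. Define
\begin{equation}\label{eq:feedback}
u:=\begin{cases}
w(y,\theta)&\text{on }\{|y|<5\},\\
u_0-\lambda\,VL&\text{on }\mathcal U .
\end{cases}
\end{equation}
On the overlap, \eqref{eq:flat} gives $L=\pm(y+\cos\theta)$ and
$u_0-\lambda VL=1\pm\lambda_\pm\sin\theta=w$. Hence $u$ is well defined and
smooth. We collect its properties in the following theorem.

\begin{theorem}\label{thm:fixed}
Let $\sM$ be a smooth closed connected oriented surface of genus $g$, with any
smooth metric, and let $\sC$ and $\sG_*$ be as above. The
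feedback~\eqref{eq:feedback}, transferred to the given metric by
Lemma~\ref{lem:metric}, solves Problem~\ref{prob:fixed}. More precisely:
\begin{enumerate}[label=(\roman*)]
\item the closed loop is elementary, its sinks are the $m$ branches of
$\sG_*$, and it has $m+r+2g-2$ saddles and $r$ sources;
\item $\cK$ is the union of the sources and the stable surfaces of the
saddles, so $\dim\cK=2$, and every trajectory outside $\cK$ converges to
$\sG_*$ exponentially;
\item statements (i) and (ii) hold for every sufficiently $C^1$-close vector
field, with $\sG_*$ replaced by $m$ nearby periodic orbits.
\end{enumerate}
\end{theorem}

\begin{proof}
We work in the design metric. At each equilibrium of Lemma~\ref{lem:inner} we
have $\dot s=\pm1$, so it gives a hyperbolic periodic orbit of the same type.
These \emph{inner orbits} are the $m$ branches of $\sG_*$ and $m$ saddles.
Because $\dist(x,c(q))=1$,
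\[
\{L<4\}\subset\{|y|<5\},\qquad\{L>3\}\subset\mathcal U .
\]
Lemma~\ref{lem:outer} therefore applies with $\mathcal O=\{\varphi>3\}$. The
critical fibers contribute $r+2g-2$ saddles and $r$ sources. List the sinks
first, then the inner saddles, then the critical fibers in order of
nondecreasing $L$.

Consider any other trajectory. If $L\ge4$ at all forward times, it converges
to a critical fiber. Otherwise it enters $\{L<4\}$, which is forward invariant
by~\eqref{eq:decrease}, and it converges to an inner orbit by
Lemma~\ref{lem:inner}(iii).

Suppose that $L>3$ at some time. By~\eqref{eq:decrease}, $L$ is at least as
large at all earlier times, so the backward limit is a critical fiber. If the
forward limit is also a critical fiber, it has a strictly smaller value of
$L$, by Lemma~\ref{lem:outer}(i). Suppose instead that $L\le3$ at all times.
Then the trajectory runs from an inner saddle to a sink, by
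Lemma~\ref{lem:inner}(iii). In every case the backward limit comes later in
the list than the forward limit. This proves (i). Statements (ii) and (iii)
follow from~\ref{F1} and~\ref{F2}.
\end{proof}

\begin{remark}
As in~\cite{AkhLaw26}, the local rate can be made arbitrarily fast. The
nontrivial multipliers of a target branch are $e^{\ell\Theta'(0)}$ and
$e^{\ell\mu(0,k\pi)A'(k\pi)}$, and both $\Theta'(0)<0$ and $\mu(0,k\pi)>0$
are free.
\end{remark}

\begin{remark}
The convergence statement extends to noncompact $\sM$ with compact $\sC$. Such
a surface has a complete metric with positive injectivity
radius~\cite{MulNar15}, and changes on a compact set preserve this property.
Exhaust each noncompact $\mathsf P$ by compact connected subsurfaces and
cancel the minima in each layer. This gives a proper $\varphi$ with no local
minimum off $\sC$. The sublevel sets of $L$ are compact, so the forward-time
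argument is unchanged. Every trajectory converges exponentially to $\sG_*$ or
to a member of a locally finite family of saddles and sources, and
$\dim\cK=2$.
\end{remark}

For a one-way path that bounds a disc, the outer law alone suffices and gives
fewer orbits.

\begin{proposition}\label{prop:disc}
Suppose that $\sC$ is the boundary of a disc and $\sG_*=\sG_+$. Then
Problem~\ref{prob:fixed} has a solution with $2g$ saddles and one source. If
$g=0$, it has a solution with $\cK=\sG_-$.
\end{proposition}

\begin{proof}
Orient $\sM$ so that $\sG_+$ runs counterclockwise around the disc. Take a
metric with injectivity radius greater than one. Any two smooth closed discs
in $\sM$ are related by an orientation-preserving diffeomorphism of $\sM$.
After pulling back the metric, we may thus assume that our disc is the unit
geodesic disc about a point $p$. Then $\sG_+=c^{-1}(p)$. Apply
Lemma~\ref{lem:outer} with $\mathcal O=\sM$ and a Morse function that has one
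minimum, at $p$, together with $2g$ saddles and one maximum. Ordering the
critical fibers by $L$ shows that the field is elementary.

If $g=0$, start from the round metric of radius $2/\pi$ and place the maximum
at the antipode $p'$ of $p$. The unit circles about $p$ and $p'$ are the same
great circle with opposite orientations. Hence the source $c^{-1}(p')$ is
$\sG_-$. Lemma~\ref{lem:metric} completes the proof.
\end{proof}

\section{Limits of Fixed-Speed Feedback}

We first compare these designs with arbitrary smooth ones.

\begin{proposition}\label{prop:lower}
Let $f$ be a unit-speed field for which $\sG_*$ is invariant and
asymptotically stable.
\begin{enumerate}[label=(\roman*)]
\item One has $\dim\cK\ge1$, and $\dim\cK\ge2$ unless $g=0$ and $m=1$.
\item If $f$ is elementary, it has at least $2g$ saddles and at least one
source.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal B:=\sQ\setminus\cK$. The flow carries any compact subset of
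$\mathcal B$ into a tubular neighborhood of $\sG_*$. Since $\Phi_t$ is onto,
$\cK$ is nonempty. It contains a nonconstant orbit, so $\dim\cK\ge1$.

If $m\ge2$, then $\mathcal B$ is disconnected. If $m=1$ and $g\ge1$, the image
of $H_1(\mathcal B)$ in $H_1(\sQ)$ is cyclic, whereas $H_1(\sQ)$ maps onto
$H_1(\sM)=\Z^{2g}$. In both cases $H_1(\sQ,\mathcal B)\ne0$. By
Poincar\'e--Lefschetz duality, $\check H^2(\cK)\ne0$. The covering dimension
of $\cK$ is thus at least two, and it bounds the Hausdorff dimension from
below~\cite{HurWal41}.

The bundle $\sQ\to\sM$ has even Euler number, so the Gysin sequence gives
$p(t)=(1+t)(1+2gt+t^2)$. Now~\ref{F3} yields (ii).
\end{proof}

With Theorem~\ref{thm:fixed} and Proposition~\ref{prop:disc}, this shows that
the least possible value of $\dim\cK$ is one if $g=0$ and $m=1$, and two in
all other cases. For $m=1$, the bound of $2g+1$ unwanted orbits is attained
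when $\sC$ is nonseparating or bounds a disc. For any connected path our count
exceeds this bound by at most three; we do not determine the exact minimum in
the remaining cases.

Although $\cK$ is never empty, its trajectories might all approach the path in
the opposite direction. The homological argument above does not exclude this.
To decide the question we need two lemmas. For the rest of this section $\sC$
is connected, and $\sG_-$ is oriented by its direction of travel.

\begin{lemma}\label{lem:class}
There is a smooth map $\alpha:\sQ\setminus\sG_+\to\R/\Z$ with positive degree
on $\sG_-$.
\end{lemma}

\begin{proof}
It suffices to obtain a nonzero degree. If $\sC$ is nonseparating, compose
$\pr$ with a map $\sM\to\R/\Z$ of nonzero degree on $\sC$.

Otherwise $\sC$ splits $\sM$ into compact surfaces $\sM_1,\sM_2$. Each has one
boundary circle, so $\chi(\sM_i)$ is odd. Choose a unit vector field on
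$\sM_i$. The angle from this field to $\tau$, divided by $2\pi$, is a map
$\alpha_i:\pr^{-1}(\sM_i)\to\R/\Z$. By~\ref{F4}, its degree on $\sG_-$ is
$k_i=\pm\chi(\sM_i)\ne0$. The two manifolds $\pr^{-1}(\sM_i)\setminus\sG_+$
meet along their common boundary $\pr^{-1}(\sC)\setminus\sG_+$, an open
annulus with core $\sG_-$. On this annulus $k_2\alpha_1$ and $k_1\alpha_2$
have equal degree and so are homotopic. Gluing by homotopy extension and
smoothing gives a map of degree $k_1k_2$.
\end{proof}

Let $f$ be a unit-speed field with sink $\sG_+$. Use Fermi coordinates $(s,y)$
about $\sC$, with $s$ now scaled to lie in $\R/\Z$, and the heading angle
$\theta$. Thus $V=\partial_\theta$, $\sG_+=\{y=0,\theta=0\}$, and
$\sG_-=\{y=0,\theta=\pi\}$. The periodic Lyapunov equation of the transverse
linearization gives a function $W(s,y,\theta)$, quadratic and positive
definite in $(y,\theta)$, with $fW<0$ on a punctured neighborhood of $\sG_+$.
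Scale $W$ so that the solid torus $\{W\le3\}$ lies in this neighborhood and
$\dot s>0$ on it. Then
\[
\cE:=\sQ\setminus\{W<1\}
\]
is a compact, connected, backward invariant manifold, and $f$ is transverse to
the torus $\partial\cE$.

\begin{lemma}\label{lem:euler}
Suppose that a smooth map $\alpha:\sQ\setminus\sG_+\to\R/\Z$ has degree $k>0$
on $\sG_-$ and satisfies $f\alpha>0$ on $\cE$. Then $g=0$.
\end{lemma}

\begin{proof}
We first normalize $\alpha$ on the boundary. Let $a\in\R/\Z$ be the polar
angle of $(y,\theta)$ divided by $2\pi$. On the shell $\{1\le W\le2\}$, with
coordinates $(s,W,a)$, write $\alpha=k's+k''a+\beta$, where $k',k''$ are
integers and $\beta$ is real valued. The loop $\{W=1,a=\frac14\}$, oriented by
$s$, lies in $\{y=0,\ 0<\theta<\pi\}$. Increasing $\theta$ to $\pi$ deforms
it, without meeting $\sG_+$, into $\sG_-$ traversed backward. Hence $k'=-k$.

Take a smooth $b_1$ that equals one near $1$ and zero on $[\frac32,\infty)$.
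Take a smooth $b_2$ with $b_2'<0$ on $[1,2)$ and $b_2=0$ on $[2,\infty)$. On
$\cE$, replace $\alpha$ by $\alpha-b_1(W)\beta+Nb_2(W)$. The derivative of
$b_2(W)$ along $f$ is nonnegative, and it is positive on the compact shell
$\{1\le W\le\frac32\}$. For large $N$ we therefore still have $f\alpha>0$, and
\begin{equation}\label{eq:boundary}
\alpha=-ks+k''a+\text{const}\qquad\text{on }\partial\cE .
\end{equation}
Both $\alpha$ and its restriction to $\partial\cE$ are submersions. By
Ehresmann's theorem, $\alpha:\cE\to\R/\Z$ is a fiber bundle. Let $\cF$ be a
fiber.

We claim that $\chi(\cF)=k$. Orient $\sQ$ by $(s,y,\theta)$, and orient the
plane bundle $\nu:=\sT\sQ/\R f$ by placing $f$ first. Transversality to $f$
identifies the tangent planes of both $\cF$ and $\partial\cE$ with $\nu$. This
orients $\cF$. Since $V$ is nowhere parallel to $f$, it defines a nowhere zero
vector field on $\cF$. By~\ref{F4}, $\chi(\cF)$ counts the turns in $\nu$ of
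the positive tangent $e$ of $\partial\cF$ relative to $V$.

To find the direction of $e$, let $n$ be tangent to $\cF$ and point out of
$\cE$. Then $\dd W[n]<0$, the frame $(f,n,e)$ is positive, and
\[
(\dd\alpha\wedge\dd W\wedge\dd a)(f,n,e)=(f\alpha)\,\dd W[n]\,\dd a[e].
\]
By~\eqref{eq:boundary}, the form on the left is
$-k\,\dd s\wedge\dd W\wedge\dd a$, which is negatively oriented. Thus
$\dd a[e]>0$. Moreover, $\partial\cF$ meets each circle $\{a=\text{const}\}$
of $\partial\cE$ in $k$ points, so $\int_{\partial\cF}\dd a=k$.

By~\eqref{eq:boundary} we may take $e$ constant in the coordinates $(s,a)$. It
is then homotopic to $\partial_a$ through nonzero tangent fields of
$\partial\cE$, hence through nonzero sections of $\nu$. As $\dot s>0$, the
pair $(\partial_y,\partial_\theta)$ is a positive frame of $\nu$ along
$\partial\cE$. In this frame $\partial_a$ is the counterclockwise tangent of
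the ellipse $\{W=1,\ s=\text{const}\}$. Relative to $V=\partial_\theta$, it
makes one positive turn when $a$ increases by one. It makes no turn when $s$
increases by one at fixed $a$, since it stays in a fixed open half-plane.
Therefore
\[
\chi(\cF)=\int_{\partial\cF}\dd a=k>0 .
\]

Because $\cE$ is connected, the components of $\cF$ are mutually
diffeomorphic. They have nonempty boundary and positive Euler characteristic,
so they are discs. Hence $\pi_1(\cE)\cong\Z$. The homomorphisms
$\pi_1(\cE)\to\pi_1(\sQ)\to\pi_1(\sM)$ are onto, so $\pi_1(\sM)$ is cyclic and
$g=0$.
\end{proof}

These lemmas lead to a complete classification.

\begin{theorem}\label{thm:sphere}
Let $\sC$ be a smooth simple closed curve on a smooth closed connected
oriented surface $\sM$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item some smooth static feedback at fixed nonzero speed makes $\sG_+$
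invariant and locally exponentially stable, and gives $\dist(x(t),\sC)\to0$
for every initial state;
\item $\sM$ has genus zero.
\end{enumerate}
Moreover, if $g\ge1$, every unit-speed field with sink $\sG_+$ has a
trajectory for which
\begin{equation}\label{eq:average}
\lim_{T\to\infty}\frac1T\int_0^T\dist(x(t),\sC)\,dt>0 .
\end{equation}
\end{theorem}

\begin{proof}
On a sphere $\sC$ bounds a disc, so Proposition~\ref{prop:disc} gives (i). It
remains to prove the last assertion. Let $f$ have the sink $\sG_+$, and
suppose that no trajectory satisfies~\eqref{eq:average}. We show that $g=0$.

By Birkhoff's ergodic theorem, every invariant probability measure is
supported in $\pr^{-1}(\sC)$. Its support is invariant, so it consists of
motions along $\sC$ and lies in $\sG$. If the measure is also supported in
$\cE$, then $\sG_-$ is a periodic orbit and the measure is normalized time on
$\sG_-$. With $\alpha$ from Lemma~\ref{lem:class}, the function $f\alpha$ thus
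has positive integral for every invariant probability measure supported in
$\cE$.

It follows that, for some $T>0$,
\begin{equation}\label{eq:positive}
\frac1T\int_0^T(f\alpha)(\Phi_{-t}q)\,dt>0\qquad\text{for all }q\in\cE .
\end{equation}
Otherwise there would be arbitrarily long backward orbit segments in $\cE$
with nonpositive averages. A weak limit of their empirical measures would be
an invariant probability measure on $\cE$ with nonpositive integral. Now
define
\[
\tilde\alpha:=\alpha-\int_0^T\Big(1-\frac tT\Big)(f\alpha)\circ\Phi_{-t}\,dt
\]
on $\sQ\setminus\sG_+$. This map is homotopic to $\alpha$. Integration by
parts shows that $f\tilde\alpha$ is the left side of~\eqref{eq:positive}.
Lemma~\ref{lem:euler}, applied to $\tilde\alpha$, gives $g=0$.
\end{proof}

\section{Feedback Control Scheme 2}

In this section $f=X+uV$ is the field of Theorem~\ref{thm:fixed} in the given
metric, and $\cK$ is its exceptional set. We begin with the dynamic extension
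$v=z$, $\dot z=\bar u$ used in~\cite{AkhLaw26}, for which $f$ yields a
controller with no singularity.

\begin{proposition}\label{prop:dynamic}
Let $\kappa>0$, and on $\sQ\times\R$ set
\[
\omega=z\,u(q),\qquad\bar u=z\,(fv_d)(q)-\kappa\big(z-v_d(q)\big).
\]
Then $\sG_*\times\R$ is invariant, and $\{(q,v_d(q)):q\in\sG_*\}$ is locally
exponentially stable. Its basin is $(\sQ\setminus\cK)\times\R$, and
convergence in the basin is exponential.
\end{proposition}

\begin{proof}
With $e:=z-v_d(q)$, the closed loop is $\dot q=zf(q)$, $\dot e=-\kappa e$.
Hence $q(t)=\Phi_{T(t)}(q(0))$, where
\[
T(t)=\int_0^tz\ \ge\ t\min v_d-|e(0)|/\kappa .
\]
The claims follow from Theorem~\ref{thm:fixed}.
\end{proof}

To bring the exceptional trajectories to the path as well, we return
to~\eqref{eq:model} with both inputs free. Every smooth section of $\cD$ is
now an admissible closed loop. We deform the unwanted orbits until they cross
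the path, and then stop the exceptional trajectories there. Let
$\cZ:=\pr^{-1}(\sC)$, and let $\gamma_1,\dots,\gamma_N$ be the saddles and
sources of $f$.

\begin{lemma}\label{lem:contact}
There is a diffeomorphism $\Psi$ of $\sQ$ that preserves $\cD$ and is the
identity near $\sG_*$, such that each $\Psi(\gamma_i)$ meets $\cZ$
transversally at some point $z_i$.
\end{lemma}

\begin{proof}
On a connected contact manifold, compactly supported contact diffeomorphisms
act transitively on $N$-tuples of distinct points~\cite{Boo69,MicViz94}. Apply
this to $\sQ\setminus\sG_*$, sending one point of each $\gamma_i$ to a point
$z_i\in\cZ\setminus\sG$, with the $z_i$ distinct. At $z_i$, the vector $V$ is
tangent to $\cZ$ and $X$ is not. The image of $\gamma_i$ is tangent to $\cD$,
so it is transverse to $\cZ$ at $z_i$ unless it is tangent to $V$ there.

In that case choose Darboux coordinates centered at $z_i$, in which
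$\cD=\ker(\dd\xi_3+\xi_1\dd\xi_2-\xi_2\dd\xi_1)$. Rotation about the
$\xi_3$-axis is a contact flow. Cut off its contact
Hamiltonian~\cite[Sec.~2.3]{Gei08} outside a small ball that avoids $\sG_*$
and the other chosen points. The resulting contact flow fixes $z_i$ and
rotates the plane $\cD(z_i)$. Composing with a quarter turn removes the
tangency.
\end{proof}

The field $f_1:=\Psi_*f$ is an elementary section of $\cD$. It equals $f$ near
$\sG_*$, and its exceptional set is $\cK_1:=\Psi(\cK)$. The set $\cK_1\cap\cZ$
is closed, so it is the zero set of a smooth function $\rho\ge0$. It is
disjoint from $\sG_*$, so after multiplying $\rho$ by a positive function we
may assume that $\rho=v_d$ on $\sG_*$. Define the feedback $(v,\omega)$ by
\begin{equation}\label{eq:variable}
vX+\omega V=\rho f_1 .
\end{equation}

\begin{theorem}\label{thm:variable}
Let $\sM$, $\sC$ and $\sG_*$ be as in Theorem~\ref{thm:fixed}, and allow the
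speed to vanish and change sign. The smooth static
feedback~\eqref{eq:variable} solves Problem~\ref{prob:variable}. More
precisely:
\begin{enumerate}[label=(\roman*)]
\item $\sG_*$ is invariant and locally exponentially stable, and $v=v_d$ on
it;
\item every trajectory outside the compact two-dimensional set $\cK_1$
converges to $\sG_*$ exponentially;
\item every trajectory in $\cK_1$ converges to an equilibrium whose position
lies on $\sC$.
\end{enumerate}
\end{theorem}

\begin{proof}
Near $\sG_*$ the closed loop is $\rho f$ with $\rho>0$, and $v=\rho$. This
gives (i).

If $q\notin\cK_1$, the closure of its forward $f_1$-orbit is that orbit
together with a branch of $\sG_*$. This compact set misses $\cK_1$, so $\rho$
has a positive lower bound on it. The closed loop runs along the same orbit at
a comparable rate, which gives (ii).

If $q\in\cK_1$, its forward $f_1$-orbit converges to some $\Psi(\gamma_i)$ and
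so accumulates at $z_i$. By transversality, it meets $\cZ$. Let $q'$ be its
first point in the closed set $\cZ$. Since $\cK_1$ is invariant, $\rho(q')=0$,
while $\rho>0$ on the arc before $q'$. The closed-loop trajectory therefore
moves along this arc and converges to $q'$. This proves (iii).
\end{proof}

Statement (i) is~\ref{P21}, and statements (ii) and (iii) give~\ref{P22}
and~\ref{P23}. For connected $\sC$ and $g\ge1$, no solution of
Problem~\ref{prob:variable} has $v>0$ everywhere, because dividing its closed
loop by $v$ would contradict Theorem~\ref{thm:sphere}.

\section{Examples}

The test case of~\cite{AkhLaw26} is the path $3x_1^2+x_2^2=3.24$ on the sphere
$\|x\|=2$. It consists of two ovals, so $r=3$, and the full lift has $m=4$.
Theorem~\ref{thm:fixed} gives a fixed-speed closed loop with these four sinks,
five saddles, three sources, and no other limit sets.

For the equator of the unit sphere, the design of Proposition~\ref{prop:disc}
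takes a familiar form; compare~\cite{Pal09}. After rescaling, $c=x\times\tau$
and $u_0=0$. The potential $L=-c_3$ gives $\omega=-\lambda\tau_3$ and
$\dot c_3=\lambda\tau_3^2$. Lemma~\ref{lem:metric} carries this law to every
smooth simple closed path on every smooth topological sphere.

For a meridian of a torus and one direction of travel,
Theorem~\ref{thm:fixed} gives two saddles and one source, which is minimal. No
smooth fixed-speed feedback with this sink brings every position to the
meridian, whereas the variable-speed feedback~\eqref{eq:variable} does.

\section{Conclusion}

For smooth closed paths on closed oriented surfaces, local exponential path
following extends to a smooth fixed-speed feedback whose limit sets are
finitely many hyperbolic orbits, with an exceptional set of the least possible
dimension. For a connected path with an exponentially stable direction of
travel, convergence of every position is possible at fixed speed exactly in
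genus zero. It is possible in all genera once the vehicle may stop and
reverse. The turning rates are bounded, by compactness, but may be large. We
leave open how small they can be made, as well as the minimal number of
unwanted orbits in the remaining cases.

\end{document}
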